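\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\wel}{\textsc{Wel}}
\newcommand{\rev}{\textsc{Rev}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Much Must the Market Grow?\\ The Exact Efficiency of Multi-Party Learning among Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms that pool data to train a model often compete with one another, and a firm can weaken its rivals by holding data back. Chen et al.\ formulated this as a mechanism design problem. They found that efficient sharing can be impossible without a subsidy when the market grows slowly. We determine exactly how much welfare can be guaranteed.

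Let $G$ be the factor by which full sharing would enlarge the expected market. We show that Bayesian incentive compatible, individually rational and budget-balanced mechanisms undergo a phase transition at $G=e$. Below $e$, the worst-case fraction of the optimal welfare is $1/G$, which is what the firms obtain with no sharing. From $e$ on, it is $L/(e^L-1)$, where $L\le 1$ solves $e^L/L=G$. The guarantee therefore jumps from $1/e$ to $1/(e-1)$, and every competitive growing market admits a $1/e$ approximation, which is tight. These results hold for any number of firms, any monotone learning curve and any finitely supported prior, correlated or not. We also give an explicit ex post truthful mechanism that obtains more than half of the optimum without an expected deficit whenever $G\ge 8$.
\end{abstract}

\section{Introduction}

Multi-party machine learning lets several firms train a model that is better than any of them could train alone. When the firms serve the same customers, each contribution also strengthens the contributor's rivals. A firm may then submit only part of its data and keep a better model for itself. To prevent this, the platform must pay for data, and it can raise the money only from the other firms.

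Chen, Liu, Shen, Shen, Tang and Yang \cite{chen} captured this conflict in a model where valuations are interdependent and data can be hidden but not fabricated. They asked when a mechanism can be truthful, individually rational, efficient and budget-balanced at once. They gave such mechanisms for markets without competition and an algorithm that tests a given market. Their experiments on one family of valuations indicate that the answer depends on how fast the market grows.

Two questions remain. How much growth is enough for sharing to pay for itself? And when full efficiency is out of reach, how much welfare can be saved? It is not clear that any constant fraction can be. A firm with data is an informed seller facing uninformed buyers, and in such markets adverse selection can destroy almost all welfare \cite{akerlof,dobzinski}.

We answer both questions in terms of one statistic. The \emph{growth factor} $G$ is the expected total profit under full sharing, divided by the expected total profit under no sharing. We use the Bayesian constraints of Myerson and Satterthwaite \cite{ms}. Some averaging over types is unavoidable: if every constraint must hold at every profile, no amount of growth guarantees any gain (Proposition~\ref{prop:expost}).

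Our contributions are as follows.
\begin{itemize}
\item We determine the worst-case ratio $\rho(G)$ between the best attainable welfare and the optimal welfare (Theorems~\ref{thm:tradeoff} and~\ref{thm:curve}):
\[
\rho(G)=\begin{cases}
1/G, & 1\le G<e,\\[2pt]
L/(e^L-1), & G\ge e,\ \text{ where } L\in(0,1] \text{ and } e^L/L=G.
\end{cases}
\]
For example, $\rho(e)\approx0.58$, $\rho(3)\approx0.72$ and $\rho(4)\approx0.83$. The result needs no single crossing, separability, concavity or independence.
\item We show that $e$ is the critical growth factor (Corollary~\ref{cor:phase}). If $G\ge e$, some mechanism realizes more than a third of the gains from sharing. If $G<e$, even by an arbitrarily small margin, it can be impossible to realize any. Over all markets the tight welfare guarantee is $1/e$.
\item We give an explicit mechanism that is truthful and individually rational at every profile, and that needs only a lower bound on $G$ rather than the prior (Theorem~\ref{thm:ladder}). Without an expected deficit, it obtains $0.54$ of the optimum when $G\ge8$, and $1-O(\log G/G)$ of it as $G$ grows.
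\end{itemize}

\subsection{Related Works}

Our model is that of \cite{chen}. Its restriction on reports is a form of partial verification \cite{green}. Earlier work on research joint ventures gives conditions under which privately held knowledge can be shared efficiently \cite{bgs,abg}. In machine learning, \cite{karimireddy} studies free riding when data are costly, and \cite{tsoy} studies sharing under price and quantity competition. Colin-Mourre, Garrido-Lucero and Loiseau \cite{colin} give a strategyproof and Pareto-optimal contract without money, for Tullock market shares and concave learning curves. Their firms can merge hidden data with the data they receive, while here, as in \cite{chen}, a firm chooses between two finished models. To our knowledge, no welfare guarantee was known for general competitive markets.

In bilateral trade with independent private values, a constant fraction of the gains from trade is attainable \cite{deng}. The tight fraction is $1/2$ \cite{liu}, also in multidimensional markets \cite{bergemann}. With interdependent values, Dobzinski et al.\ \cite{dobzinski} show that no constant fraction of the welfare is attainable when the seller is informed and the buyer is not. Durvasula and Roughgarden \cite{durvasula} obtain positive results under conditions on the signals. Our hardest instances also have one informed seller and one uninformed buyer, yet we obtain a constant with no condition on the prior.

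Our proof starts from the flow duality of Cai, Devanur and Weinberg \cite{cdw}. Bergemann et al.\ \cite{bergemann} showed that dual flows can be read as Markov chains stopped by exponential clocks, and used this to argue against every dual solution. We use the same representation. Their argument then applies Jensen's inequality and density bounds to additive private values. Ours builds an allocation from the \emph{past trajectories} of the chains, so that information rents telescope along each path. Section~\ref{sec:expost} combines random geometric rounding, as in \cite{goldberg}, with the shortest-path payments of \cite{chen}.

\section{Preliminaries}

There are a platform and $n\ge2$ agents. The agents contribute data, the platform returns models and collects payments, and the agents then compete.

\subsection{Datasets (Types)}

The type $t_i$ of agent $i$ is his dataset. It belongs to a finite family $T_i$ of sets. The profile $t$ is drawn from a prior $f$ on $T=\prod_iT_i$ whose marginals $f_i$ are positive. The prior may be correlated.

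A dataset $r$ yields a model of quality $Q(r)\ge0$. We assume only that $Q$ is nondecreasing under inclusion and that $Q(\varnothing)=0$. We write $Q(t)$ and $Q(t_{-i})$ for the quality of the union of the listed datasets. The valid data sizes of \cite{chen} are the special case in which each $T_i$ is nested and $Q$ depends only on total size.

\subsection{Mechanism}

Agent $i$ may report any $r\in T_i$ with $r\subseteq t_i$, or stay out. Any other submission counts as staying out.

\begin{definition}[Mechanism]
A mechanism maps the reports, possibly at random, to a model quality $x_i\ge0$ and a payment $p_i\in\mathbb R$ for each agent. No $x_i$ may exceed the quality of the pooled reports. An agent who stays out has $x_i=p_i=0$.
\end{definition}

Agent $i$ serves his customers with quality $q_i=\max\{x_i,Q(t_i)\}$. His utility is $v_i(q_1,\dots,q_n)-p_i$, where the valuation functions $v_i$ are publicly known.

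\begin{assumption}[Competitive Market]\label{asm:comp}
Each $v_i$ is nonnegative, nondecreasing in $q_i$, and nonincreasing in $q_j$ for $j\ne i$.
\end{assumption}

\begin{assumption}[Growing Market \cite{chen}]\label{asm:grow}
The market size $M(q)=\sum_iv_i(q)$ is nondecreasing in every coordinate.
\end{assumption}

An \emph{instance} consists of types, a prior, a quality function and valuations satisfying both assumptions. Examples are the valuations $q_i(\sum_jq_j)^\alpha$ with $-1\le\alpha<0$ from the experiments of \cite{chen}, and the shares $q_i/(1+\sum_jq_j)$.

\begin{definition}[Feasible Mechanism]
A mechanism is Bayesian incentive compatible (BIC) if, when the others are truthful, no type of any agent gains in expectation from another available report. It is individually rational (IR) if no type gains in expectation from staying out. Let $\wel$ and $\rev$ be the expected total valuation and the expected total payment under truthful reports. The mechanism is \emph{feasible} if it is BIC and IR and $\rev\ge0$.
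\end{definition}

For independent types, the standard transformation of \cite{agv} turns $\rev\ge0$ into exact budget balance at every profile. First refund the expected surplus as a lump sum. Then, with $P_i(t_i)=\E[p_i\mid t_i]$, charge agent $i$ the amount $P_i(t_i)-\frac1{n-1}\sum_{k\ne i}(P_k(t_k)-\E P_k)$. These charges sum to zero and leave all interim payments unchanged.

\begin{definition}[Growth Factor]
Let $W(x)=M(x,\dots,x)$. The optimal welfare and the welfare without sharing are
\[
\opt=\E\,W(Q(t)),\qquad A=\E\,M(Q(t_1),\dots,Q(t_n)).
\]
We assume $A>0$. The growth factor is $G=\opt/A$. The second best, $\SB$, is the supremum of $\wel$ over feasible mechanisms.
\end{definition}

The mechanism that never allocates or charges anything is feasible, so $\SB\ge A$.

\subsection{Comparison with the Prior-Free Setting}

In \cite{chen}, incentive compatibility, individual rationality and weak budget balance are all required \emph{ex post}, that is, at every type profile. Under these requirements no guarantee in terms of $G$ is possible.

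\begin{proposition}\label{prop:expost}
For every $\epsilon\in(0,1)$ there is an instance with $G\ge1/(2\epsilon)$ in which every mechanism satisfying all three constraints ex post has $\wel=A$.
\end{proposition}

\begin{proof}
Agent 2 has no data. Agent 1 has one of two nested datasets, of quality $2$ with probability $\epsilon$ and of quality $1$ otherwise. Let $\bar q=\min\{q_2,1\}$. Put $(v_1,v_2)=(\epsilon(1-\bar q),\bar q)$ if $q_1<2$, and $(v_1,v_2)=(1,0)$ if $q_1\ge2$. Both assumptions hold, $\opt=1$ and $A\le2\epsilon$.

When agent 1 has the high type, agent 2 cannot be charged, so agent 1 cannot be paid. The high type's valuation is always $1$ and he can imitate the low type. Hence the low type cannot be paid either. The low type then participates only if $\bar q=0$ almost surely.
\end{proof}

\section{Bayesian Setting}\label{sec:bayes}

The total expected utility of the agents is $\wel-\rev$. Our main technical result says that it can be held to a constant multiple of $A$ while the welfare stays a constant fraction of $\opt$.

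\begin{theorem}\label{thm:tradeoff}
For every instance and every $L>0$, there is a BIC and IR mechanism that gives all participants the same model and satisfies
\[
\wel\ge\frac{L}{e^L-1}\,\opt,\qquad \wel-\rev\le\frac{e^L}{e^L-1}\,A.
\]
\end{theorem}

The idea is as follows. An agent's information rent is a sum of increments along a chain of growing datasets. If the shared model improves at every step, each increment can be as large as his whole stand-alone profit. If the model is held fixed, the increments telescope and that profit is paid only once. We therefore release an outdated model. The difficulty is to choose one delay that works for all agents, since delaying each separately could destroy the value of complementary data.

Throughout this section, $\theta=L/(e^L-1)$ and $\kappa=e^L/(e^L-1)$.

\subsection{Common Releases}

If everyone participates, our mechanisms give all agents one quality $x$, called the \emph{release}. If someone stays out, the participants receive their best pooled model for free. We use the following notation.
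\begin{itemize}
\item $V_j(x,t)$ is the valuation of $j$ when each agent $k$ uses $\max\{x,Q(t_k)\}$.
\item $a_j(t)=V_j(0,t)$ is his valuation without sharing, so that $A=\sum_j\E\,a_j(t)$.
\item $o_j(t)$ is his outside option: he uses $Q(t_j)$ and all others use $Q(t_{-j})$.
\item $\Delta_j(x;r,r')=V_j(x,r',t_{-j})-V_j(x,r,t_{-j})$ for $r\subseteq r'$. The profile $t_{-j}$ will be clear from context.
\end{itemize}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\sum_jV_j(x,t)\ge W(x)$.
\item[(b)] $0\le o_j\le a_j$. Both are nondecreasing in $t_j$, and $o_j$ is nonincreasing in $t_{-j}$.
\item[(c)] $\Delta_j(x;r,r')=0$ if $Q(r')\le x$.
\item[(d)] $\Delta_j(x;r,r')\le a_j(r',t_{-j})$. Unless $Q(t_{-j})<x<Q(r')$, we have the stronger bound $\Delta_j(x;r,r')\le a_j(r',t_{-j})-o_j(r,t_{-j})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Assumption~\ref{asm:grow}, and (b) from Assumption~\ref{asm:comp}. In (c), agent $j$ uses the release under both types. For (d), the case $Q(r')\le x$ follows from (b) and (c). If $Q(r')>x$, then type $r'$ uses his own model and the release only helps his rivals. So $V_j(x,r',t_{-j})\le a_j(r',t_{-j})$. Finally, $V_j(x,r,t_{-j})$ is nonnegative, and it is at least $o_j(r,t_{-j})$ when $x\le Q(t_{-j})$.
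\end{proof}

\subsection{Payments and Flows}

Let $\mathcal Q$ be the finite set consisting of $0$ and all values $Q(t)$ and $Q(t_i)$. A \emph{release rule} assigns to each $t\in T$ a lottery $x(t)$ over $\mathcal Q\cap[0,Q(t)]$. Given a release rule, choosing payments is the same as choosing the utilities $u_j(t)=\E V_j(x(t),t)-p_j(t)$. The IR and BIC constraints of agent $j$ are
\begin{align*}
\sum_{t_{-j}}f(t_{-j}\mid r)\big[u_j(r,t_{-j})-o_j(r,t_{-j})\big]&\ge0 &&(r\in T_j),\\
\sum_{t_{-j}}f(t_{-j}\mid r')\big[u_j(r',t_{-j})-u_j(r,t_{-j})-\E\Delta_j(x(r,t_{-j});r,r')\big]&\ge0 &&(r\subsetneq r').
\end{align*}
They can be met by letting $u_j$ depend only on $t_j$ and grow fast enough along inclusion. The IR constraints bound $\sum_tf(t)u_j(t)$ from below. By linear programming duality, the least possible value of this sum is the maximum of
\begin{equation}\label{eq:cost}
C_j=\sum_{r,t_{-j}}\nu_j(r)f(t_{-j}\mid r)\,o_j(r,t_{-j})+\sum_{r\subsetneq r',\,t_{-j}}\mu_j(r,r')f(t_{-j}\mid r')\,\E\Delta_j(x(r,t_{-j});r,r')
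\end{equation}
over all \emph{flows}. A flow is a pair $\nu_j,\mu_j\ge0$ such that, for all $r$ and $t_{-j}$,
\begin{equation}\label{eq:dual}
f(t_{-j}\mid r)\Big(\nu_j(r)+\sum_{r''\subsetneq r}\mu_j(r'',r)\Big)-\sum_{r'\supsetneq r}\mu_j(r,r')f(t_{-j}\mid r')=f(r,t_{-j}).
\end{equation}
Summing \eqref{eq:dual} over $t_{-j}$, and substituting the result back, gives
\begin{gather}
\nu_j(r)+\sum_{r''\subsetneq r}\mu_j(r'',r)-\sum_{r'\supsetneq r}\mu_j(r,r')=f_j(r),\label{eq:conserve}\\
\sum_{r'\supsetneq r}\mu_j(r,r')\big(f(t_{-j}\mid r')-f(t_{-j}\mid r)\big)=0.\label{eq:harmonic}
\end{gather}
By \eqref{eq:conserve}, $\nu_j$ is a probability distribution and $\mu_j$ routes one unit of mass through an acyclic graph. So the flows form a compact polytope.

The release rules with
\begin{equation}\label{eq:target}
\sum_tf(t)\,\E W(x(t))\ge\theta\,\opt
\end{equation}
also form a nonempty compact polytope. The function $\sum_jC_j$ is affine in the rule and in the flows separately. By the minimax theorem and Lemma~\ref{lem:basic}(a), Theorem~\ref{thm:tradeoff} reduces to the following statement: \emph{for every choice of flows, some release rule satisfies \eqref{eq:target} and $\sum_jC_j\le\kappa A$.} We fix the flows for the rest of the section.

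\subsection{Flows as Markov Chains}

For each agent $k$, let $(X^k_u)_{u\ge0}$ be a right-continuous Markov chain on $T_k$. It starts from $\nu_k$ and jumps from $r$ to $r'\supsetneq r$ at rate $g_k(r,r')=\mu_k(r,r')/f_k(r)$. Its datasets only grow, so it has a finite set $J_k$ of jump times and a final state $X^k_\infty$. Let $\sigma_k$ be an exponential clock of rate one. Under $\E$, all chains and clocks are independent.

The \emph{history} $H$ consists of the paths $X^k$ restricted to $[0,\sigma_k)$. From now on $t$ denotes the random profile with $t_k=X^k_{\sigma_k-}$. If $\mathcal G_k$ is the generator of $X^k$, then \eqref{eq:conserve} reads $f_k(I-\mathcal G_k)=\nu_k$. Hence $f_k=\int_0^\infty e^{-u}\nu_ke^{u\mathcal G_k}\dd u$, which says that $t_k$ has law $f_k$.

To restore the correlation, define
\[
D(s)=\frac{f(s)}{\prod_kf_k(s_k)}\quad(s\in T),\qquad \E^*[Y]=\E\big[Y\,D(X^1_\infty,\dots,X^n_\infty)\big].
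\]
By \eqref{eq:harmonic}, $D(X^k_u,s_{-k})$ is a bounded martingale for every $k$ and every fixed $s_{-k}$. Suppose that, given the clocks, $Y$ depends on each path $X^k$ only up to a stopping time $S_k$ of that path. Optional stopping, applied one coordinate at a time, gives
\begin{equation}\label{eq:stop}
\E^*[Y]=\E\big[Y\,D(X^1_{S_1},\dots,X^n_{S_n})\big].
\end{equation}
In particular, $\E^*$ is the expectation of a probability measure under which $t$ has law $f$. Under this measure the clocks are still independent exponentials, independent of the paths. For independent types, $\E^*=\E$.

Let $H^{j,u}$ be the history obtained by setting $\sigma_j=u$. It does not include a jump of $X^j$ at time $u$ itself. For every bounded function $\Psi$,
\begin{equation}\label{eq:jump}
\E^*\sum_{u\in J_j}e^{-u}\,\Psi(H^{j,u},X^j_u)=\E\sum_{r'}g_j(t_j,r')\,D(r',t_{-j})\,\Psi(H,r').
\end{equation}
To see this, apply \eqref{eq:stop} to each successive jump, which gives its term the weight $D(X^j_u,t_{-j})$. Then replace the sum over jumps by the integral of the jump rates. This is valid because $H^{j,u}$ depends on $X^j$ only before time $u$. Finally, $e^{-u}\dd u$ is the law of $\sigma_j$.

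\subsection{The Delayed Release}

The \emph{leader} of a profile $s$ is the agent $i$ for whom $(Q(s_i),i)$ is lexicographically largest. If $f(s)>0$ and $i$ leads $s$, define
\[
\eta_k(s)=\sum_{r':\,Q(r')>Q(s)}g_k(s_k,r')\frac{D(r',s_{-k})}{D(s)}\quad(k\ne i),\qquad
h(s)=\min\Big\{L,\ \frac1{\max_{k\ne i}\eta_k(s)}\Big\},
\]
with $1/0=\infty$. Thus $\eta_k(s)$ is the rate at which agent $k$ alone overtakes the pooled model of $s$.

\paragraph{One time line for all agents.}
A \emph{moment} is a pair $\omega=(i,w)$ of an agent $i$, its \emph{owner}, and a time $w\ge0$. Its \emph{level} is $y(\omega)=Q(X^i_w)$. It is \emph{present} if $w<\sigma_i$. We order moments lexicographically by level, owner and time, and measure sets of moments by length. Below all of them we add an interval of length $L$ of dummy moments, which have level $0$ and are always present.

The \emph{depth} $d(\omega)$ is the total length of the present moments above $\omega$. Given $H$, we select a present moment at random with density
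\[
\varphi(H,\omega)=\frac{e^{d(\omega)}}{e^L-1}\,\one\{d(\omega)\le L\}.
\]
The present moments form finitely many intervals laid end to end, of total length at least $L$. So $\varphi$ integrates to one. We set $\varphi=0$ on moments that are not present.

\paragraph{The release at a moment.}
Let $\omega=(i,w)$ be present and not a dummy. For $k\ne i$, let $\tau_k\in[0,\infty]$ be the first time $u$ at which $(k,u)$ lies above $\omega$. Agent $k$ has \emph{passed} $\omega$ if $\tau_k<\sigma_k$. If $\tau_k>0$ for all $k\ne i$, the \emph{source} of $\omega$ is the profile $s$ given by
\[
s_i=X^i_w,\qquad s_k=X^k_{\min\{\tau_k,\sigma_k\}-}\quad(k\ne i).
\]
The owner $i$ leads $s$, and $s_k\subseteq t_k$ for all $k$. We call $\omega$ \emph{pooled} if the following three conditions hold.
\begin{itemize}
\item[(P1)] It has a source $s$, and $f(s)>0$.
\item[(P2)] Every agent $k\ne i$ who has passed $\omega$ satisfies $Q(X^k_{\tau_k})>Q(s)$.
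\item[(P3)] During $[w,\sigma_i)$, the owner spends at most $h(s)$ time in states of quality at most $Q(s)$.
\end{itemize}
The release $\xi(H,\omega)$ is $Q(s)$ if $\omega$ is pooled. For all other present moments, including the dummies, it is $y(\omega)$. In all cases $y(\omega)\le\xi\le Q(t)$.

Our release rule $x(t)$ is the conditional law of $\xi$ given $t$ under $\E$, where every profile has positive probability. By \eqref{eq:stop}, the left side of \eqref{eq:target} equals $\E^*W(\xi)$. Since $f(t_{-j}\mid r)=D(r,t_{-j})\prod_{k\ne j}f_k(t_k)$, equations \eqref{eq:stop} and \eqref{eq:jump} turn \eqref{eq:cost} into
\begin{equation}\label{eq:pathcost}
C_j=\E^*\Big[o_j(X^j_0,t_{-j})+\sum_{u\in J_j}e^{-u}\int\varphi(H^{j,u},\omega)\,\Delta_j\big(\xi(H^{j,u},\omega);X^j_{u-},X^j_u\big)\dd\omega\Big].
\end{equation}

We need two more identities. For a profile $s$ with $f(s)>0$ and leader $i$, and for $k\ne i$, let
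\begin{align*}
I(s)&=\int_0^\infty e^{-w}\one\{X^i_w=s_i\}\dd w,\\
Z_k(s)&=\one\{t_l=s_l\text{ for all }l\ne i,k\}\sum_{u\in J_k}e^{-u}\one\{X^k_{u-}=s_k,\ Q(X^k_u)>Q(s)\}.
\end{align*}
For every function $\chi$ on $T_k$,
\begin{gather}
\E^*\big[I(s)\one\{t_{-i}=s_{-i}\}\big]=f(s),\label{eq:id1}\\
\E^*\big[\chi(X^k_0)\,I(s)Z_k(s)\big]=\eta_k(s)\,\E^*\big[\chi(X^k_0)\one\{t=s\}\big].\label{eq:id2}
\end{gather}
Indeed, $I(s)$ is the average of $\one\{t_i=s_i\}$ over $\sigma_i$, and no other factor involves $\sigma_i$. So we may replace $I(s)$ by this indicator. This gives \eqref{eq:id1}. Equation \eqref{eq:id2} is then \eqref{eq:jump} for agent $k$, with $\Psi(H,r')=\chi(X^k_0)\one\{t=s,\ Q(r')>Q(s)\}$.

\subsection{Welfare and Information Rents}

\begin{lemma}\label{lem:welfare}
$\E^*W(\xi)\ge\theta\,\opt$.
\end{lemma}

\begin{proof}
Fix $s$ with $f(s)>0$ and leader $i$, and write $h=h(s)$. Since $W\ge0$, it suffices to show that, under $\E^*$, the selected moment is pooled with source $s$ with probability at least $\theta f(s)$. We consider only moments $\omega=(i,w)$ with $X^i_w=s_i$ and $\sigma_i=w+m$, where $0<m\le h$. For these, (P3) holds whenever the source is $s$.

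\textbf{Case 1: nobody has passed $\omega$.} Suppose $t_{-i}=s_{-i}$. Then $\omega$ is pooled with source $s$, and $d(\omega)=m\le L$. The density $e^{-w-m}$ of $\sigma_i$, multiplied by $\varphi$, is $e^{-w}/(e^L-1)$. We integrate over $w$ and $m$ and use \eqref{eq:id1}. Such a moment is selected with probability $hf(s)/(e^L-1)$. If $h=L$, we are done.

\textbf{Case 2: exactly one agent has passed $\omega$.} If $h<L$, choose $k\ne i$ with $\eta_k(s)h=1$. Suppose that $X^k$ jumps at time $u$ from $s_k$ to a state of quality above $Q(s)$. Suppose also that $\sigma_k=u+m'$ with $0<m'\le L-m$, and that $t_l=s_l$ for $l\ne i,k$. Again $\omega$ is pooled with source $s$, and now $d(\omega)=m+m'$. The joint density of $(\sigma_i,\sigma_k)$, multiplied by $\varphi$, is $e^{-w-u}/(e^L-1)$. By \eqref{eq:id2}, such a moment is selected with probability
\[
\frac{\eta_k(s)f(s)}{e^L-1}\int_0^h(L-m)\dd m=\frac{(L-h/2)f(s)}{e^L-1}.
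\]
The two cases are disjoint, and $h+(L-h/2)\ge L$.
\end{proof}

\begin{lemma}\label{lem:rent}
$C_j\le\kappa\,\E^*a_j(t)$ for every agent $j$.
\end{lemma}

\begin{proof}
Fix all paths and all clocks except $\sigma_j$. Write $o=o_j(X^j_0,t_{-j})$ and $\bar a(u)=a_j(X^j_u,t_{-j})$. By Lemma~\ref{lem:basic}(b), $\bar a(u)\ge o$.

\textbf{Step 1: group the jumps by moment.}
Let $\Omega$ consist of the dummy moments, the present moments of the other agents, and all moments of $j$. For $\omega\in\Omega$, let $\tau\in[0,\infty]$ be the length of the moments of $j$ below $\omega$. Let $m$ be the length of the moments of $\Omega$ above $\omega$ that $j$ does not own. If $\omega$ is present in $H^{j,u}$, its depth there is $m+(u-\tau)^+$.

A jump at a time $u<\tau$ contributes nothing to \eqref{eq:pathcost} at $\omega$. If $j$ owns $\omega$, this is because $\omega$ is not present. Otherwise $Q(X^j_u)\le y(\omega)\le\xi$, and Lemma~\ref{lem:basic}(c) applies. So only the set $\Omega'=\{\omega\in\Omega:\tau<\infty,\ m\le L\}$ matters.

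For $\omega\in\Omega'$ put $z=\tau+L-m$. The relevant jumps lie in $[\tau,z]$, and they all have the same weight
\[
e^{-u}\varphi(H^{j,u},\omega)=\frac{e^{m-\tau}}{e^L-1}=\kappa e^{-z}.
\]
Therefore
\begin{equation}\label{eq:grouped}
C_j=\E^*\Big[o+\int_{\Omega'}\kappa e^{-z}S(\omega)\dd\omega\Big],\qquad
S(\omega)=\sum_{u}\Delta_j\big(\xi(H^{j,u},\omega);X^j_{u-},X^j_u\big),
\end{equation}
where the sum is over the $u\in J_j\cap[\tau,z]$ for which $\omega$ is present in $H^{j,u}$.

The set $\Omega'$ is an interval in the order on $\Omega$. As $\omega$ moves up through it, either $\tau$ increases or $m$ decreases, at unit speed. Hence $\omega\mapsto z$ maps $\Omega'$ onto a subinterval of $[0,\infty)$ and preserves length.

\textbf{Step 2: each sum telescopes.}
Call $\omega\in\Omega'$ \emph{exceptional} if one of the following holds.
\begin{itemize}
\item[(E1)] Agent $j$ owns $\omega$, and $m=0$.
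\item[(E2)] We have $\omega=(i,w)$ with $i\ne j$, and there is a profile $s$, led by $i$ and with $f(s)>0$, such that
\[
X^i_w=s_i,\quad m=\sigma_i-w\le h(s),\quad X^j_{\tau-}=s_j,\quad Q(X^j_\tau)>Q(s),\quad t_l=s_l\ \ (l\ne i,j).
\]
\end{itemize}
We claim that
\begin{equation}\label{eq:claim}
S(\omega)\le\bar a(z)-o+o\,\one\{\omega\text{ is exceptional}\}.
\end{equation}
We will show that, after some initial terms that vanish, the release in $S(\omega)$ is a constant $x$. Then $S(\omega)=\Delta_j(x;r,X^j_z)$ for some $r$ with $X^j_0\subseteq r\subseteq X^j_z$. We will also show that $x\le Q(t_{-j})$ unless $\omega$ is exceptional. Lemma~\ref{lem:basic}(b) and (d) then give \eqref{eq:claim}.

\emph{Case 1: $j$ owns $\omega$.} The source $s$ and conditions (P1) and (P2) do not depend on $u$. If either condition fails, the release is always $y(\omega)$. Otherwise, let $u^*\le\infty$ be the first time at which $Q(X^j_u)>Q(s)$. If $u^*\le\tau+h(s)$, the release is always $Q(s)$. If $u^*>\tau+h(s)$, the release is $Q(s)$ for $u\le\tau+h(s)$ and $y(\omega)$ afterwards. The earlier terms then vanish by Lemma~\ref{lem:basic}(c).

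If $m>0$, some agent $k\ne j$ has passed $\omega$. Then $y(\omega)\le Q(t_k)$, and if (P1) and (P2) hold, also $Q(s)<Q(t_k)$. Hence $x\le Q(t_{-j})$ unless (E1) holds.

\emph{Case 2: $j$ does not own $\omega$.} For $u>\tau$, none of (P1)--(P3) depends on $u$, so the release is a constant $x$. If $\tau>0$, the sum also contains the jump at $u=\tau$. In $H^{j,\tau}$ the source and the conditions are the same as for $u>\tau$, except that (P2) does not yet apply to $j$. So the release at $u=\tau$ can differ from $x$ only if it equals $Q(s)$ and $Q(X^j_\tau)\le Q(s)$. That term then vanishes by Lemma~\ref{lem:basic}(c).

Here $y(\omega)\le Q(t_{-j})$. So $x>Q(t_{-j})$ requires that $\omega=(i,w)$ be pooled for $u>\tau$, with $x=Q(s)$. In that event no agent other than $j$ has reached quality $Q(s)$. By (P2), we have $Q(X^j_\tau)>Q(s)$, and no third agent has passed $\omega$. By (P3), $m=\sigma_i-w\le h(s)$. This is (E2), and the claim is proved.

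\textbf{Step 3: pay for the exceptional moments.}
Insert \eqref{eq:claim} into \eqref{eq:grouped}. Since $\bar a\ge o$, we may extend the integral of $\bar a(z)-o$ to all $z\ge0$. We have $\E^*\int_0^\infty e^{-z}\bar a(z)\dd z=\E^*a_j(t)$ and $\kappa-1=1/(e^L-1)$. Hence
\begin{equation}\label{eq:almost}
C_j\le\kappa\,\E^*a_j(t)+\frac1{e^L-1}\Big(\E^*\Big[o\int_{\text{exceptional}}e^{m-\tau}\dd\omega\Big]-\E^*[o]\Big).
\end{equation}

A moment $(j,\tau)$ satisfies (E1) exactly when $j$ leads $(X^j_\tau,t_{-j})$. Since $e^{-\tau}\dd\tau$ is the law of $\sigma_j$, these moments contribute $\E^*[o\,\one\{j\text{ leads }t\}]$ to the first expectation in the parentheses.

Next fix a profile $s$ with $f(s)>0$ and leader $i\ne j$, and consider the moments that satisfy (E2) with this $s$. If there is such a moment, then $s_k\subseteq t_k$ for all $k\ne j$. Lemma~\ref{lem:basic}(b) then gives $o\le o_j(X^j_0,s_{-j})$. The density $e^{-w-m}$ of $\sigma_i$, multiplied by $e^{m-\tau}$, is $e^{-w-\tau}$, and $m$ ranges over at most $(0,h(s)]$. By \eqref{eq:id2}, these moments contribute at most
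\[
h(s)\,\E^*\big[o_j(X^j_0,s_{-j})\,I(s)Z_j(s)\big]=h(s)\eta_j(s)\,\E^*\big[o\,\one\{t=s\}\big]\le\E^*\big[o\,\one\{t=s\}\big].
\]
Summing over $s$ gives at most $\E^*[o\,\one\{j\text{ does not lead }t\}]$. So the expression in parentheses in \eqref{eq:almost} is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For any flows, the delayed release satisfies \eqref{eq:target} by Lemma~\ref{lem:welfare}. It satisfies $\sum_jC_j\le\kappa A$ by Lemma~\ref{lem:rent}. This is the statement to which we reduced the theorem.
\end{proof}

The delayed release depends on the flows and serves only as a certificate. The mechanism itself is found by solving a linear program in $x$ and $u$, whose size is polynomial in $n$ and $|T|$.

\section{Market Growth Factor}

We now show that Theorem~\ref{thm:tradeoff}, together with the option of not sharing, is optimal at every growth factor. Let $\rho(G)$ be the infimum of $\SB/\opt$ over instances with growth factor $G$.

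\begin{theorem}\label{thm:curve}
If $1\le G<e$, then $\rho(G)=1/G$. If $G\ge e$, then $\rho(G)=L/(e^L-1)$, where $L\in(0,1]$ solves $e^L/L=G$. The infimum is approached by instances with two agents and nested datasets.
\end{theorem}

\begin{proof}
We always have $\SB\ge A=\opt/G$. If $G\ge e$, apply Theorem~\ref{thm:tradeoff} with the stated $L$. Then $\rev\ge(L\cdot\opt-e^LA)/(e^L-1)=0$, so the mechanism is feasible. This proves the lower bounds. For the upper bounds we may assume $G>1$. Put $a=1/G$.

\textbf{The market.} For a parameter $b\in(0,1)$, let $B=a/(b-1-\ln b)>0$, and define
\[
c(q_1,q_2)=B\int_{q_1}^\infty\Big(\frac{q_2}{\zeta}-b\Big)^+\dd\zeta,\qquad
v_1=(aq_1-c)^+,\qquad v_2=\max\{aq_1,q_2\}-v_1.
\]
The function $c$ is nonincreasing in $q_1$ and nondecreasing in $q_2$, and $c(q,q)=aq$. Hence
\[
(v_1,v_2)=\begin{cases}\big(aq_1-c,\ (q_2-aq_1)^++c\big),&q_2\le q_1,\\ (0,\ q_2),&q_2\ge q_1.\end{cases}
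\]
The two expressions agree at $q_1=q_2$, so Assumption~\ref{asm:comp} holds. Assumption~\ref{asm:grow} holds because $M=\max\{aq_1,q_2\}$.

Agent 2 has no data. Fix $\gamma>1$ and an integer $K$. Agent 1 has nested types $k=0,\dots,K$ of quality $\gamma^k$, and his type is at least $k$ with probability $\gamma^{-k}$. (The valuations are homogeneous, so the qualities can be rescaled to lie in $[0,1]$.) A type $k<K$ has probability $f(k)=(1-1/\gamma)\gamma^{-k}$. Thus $\opt=1+K(1-1/\gamma)$ and $A=a\,\opt$, and the growth factor is $G$.

\textbf{The rents.} Consider any feasible mechanism. Agent 1 always uses quality $\gamma^k$ when his type is $k$. Let $x_k\le\gamma^k$ be the random quality given to agent 2 after report $k$. The outside options are $a\gamma^k$ for agent 1 and $0$ for agent 2. Let $\pi_k\ge0$ be the utility of type $k$ minus $a\gamma^k$. Type $k+1$ can report $k$, so
\[
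\pi_{k+1}-\pi_k\ge\E\big[c(\gamma^k,x_k)-c(\gamma^{k+1},x_k)\big]\ge B(1-1/\gamma)\,\E(x_k-b\gamma^{k+1})^+.
\]
Multiply by $\gamma^{-k-1}$ and sum over $k<K$. The left side sums to $\sum_kf(k)\pi_k-\pi_0$. This is at most $\wel-A$, by IR and $\rev\ge0$. With $\beta=b\gamma$ and $\lambda=B/\gamma$, we obtain
\begin{equation}\label{eq:hard}
\wel-A\ge\lambda\sum_{k<K}f(k)\,\E(x_k-\beta\gamma^k)^+.
\end{equation}
If $\beta\ge a$, then $(x_k-\beta\gamma^k)^+\ge M(\gamma^k,x_k)-\beta\gamma^k$. The top type contributes at most $1$ to $\wel$. Therefore
\[
\wel-a\,\opt\ge\lambda(\wel-1-\beta\,\opt).
\]

\textbf{The parameters.} Choose $\ell\in(0,1)$ with
\[
\ell-1+e^{-\ell}<a\le e^{-\ell},
\]
and set $b=e^{-\ell}/\gamma$, so that $\beta=e^{-\ell}\ge a$. Let $K\to\infty$ and then $\gamma\to1$. Then $\opt\to\infty$ in the first limit, and $\lambda\to a/(\ell-1+e^{-\ell})>1$ in the second. It follows that
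\begin{equation}\label{eq:upper}
\rho(G)\le\lim_{\gamma\to1}\frac{\lambda\beta-a}{\lambda-1}=\frac{a(1-\ell)}{a+1-\ell-e^{-\ell}}.
\end{equation}
\begin{itemize}
\item If $G<e$, take $\ell=\ln G$. The right side of \eqref{eq:upper} is $a$.
\item If $G>e$, take $\ell=L$, so that $a=Le^{-L}$. The denominator is $(1-L)(1-e^{-L})>0$, and the right side is $L/(e^L-1)$.
\item If $G=e$, every $\ell\in(0,1)$ is admissible. As $\ell\to1$, the right side tends to $1/(e-1)$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}[Critical Growth Factor]\label{cor:phase}
\begin{enumerate}
\item[(a)] Every instance has $\SB\ge\opt/e$, and no larger constant is valid.
\item[(b)] If $G\ge e$, then $\SB-A\ge(\opt-A)/(e-1)^2>(\opt-A)/3$.
\item[(c)] There are instances with $\SB=A$ and with $G$ arbitrarily close to $e$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) holds because $\inf_G\rho(G)=1/e$. For (b), Theorem~\ref{thm:curve} gives
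\[
\frac{\SB-A}{\opt-A}\ge\frac{L}{e^L-1}\cdot\frac1{e^L-L}.
\]
Both factors decrease in $L$, and $L\le1$.

For (c), use the market above with $a\in(1/e,1)$ and $\beta=a$. Take $\gamma$ close enough to $1$ that $\lambda>1$. Replace $q_2$ by $\min\{q_2,a\gamma^K\}$ in both valuations. Both assumptions still hold, and so does \eqref{eq:hard} with each $x_k$ capped at $a\gamma^K$. Now the top type yields no gain from sharing, so the sum in \eqref{eq:hard} equals $\wel-A$. Since $\lambda>1$, this forces $\wel=A$. The cap leaves $A$ unchanged and lowers $\opt$ by at most $\gamma^K\Pr[\gamma^k>a\gamma^K]\le1/a$. So the growth factor tends to $1/a$ as $K\to\infty$.
\end{proof}

A large total gain from sharing is not sufficient by itself. The guarantees also use the fact that the market never shrinks when a model improves.

\begin{proposition}
For every integer $K\ge2$ there is a market satisfying Assumption~\ref{asm:comp}, but not Assumption~\ref{asm:grow}, with $A=1$, $\opt=K$ and $\SB\le3$.
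\end{proposition}

\begin{proof}
Let $v_1=\one\{q_1>q_2\}$ and $v_2=K\one\{q_2\ge q_1\}$. Agent 2 has no data. Agent 1 has nested types whose quality is uniform on $\{1,\dots,K^2\}$. Let $y_k$ be the probability that agent 2 receives quality $k$ after report $k$, and let $Y=\sum_ky_k$. Then $\wel=1+(K-1)Y/K^2$.

By IR and the constraints between adjacent types, type $k$ has utility at least $1+\sum_{l<k}y_l$. Agent 2 has nonnegative expected utility, so $\rev\ge0$ gives
\[
(K-1)Y\ge\sum_k\sum_{l<k}y_l\ge\sum_k\sum_{l<k}y_ky_l\ge Y(Y-1)/2.
\]
Hence $Y\le2K-1$ and $\wel\le3$.
\end{proof}

\section{Ex Post Setting}\label{sec:expost}

We return to the ex post incentive and participation constraints of \cite{chen}. In view of Proposition~\ref{prop:expost}, we balance the budget in expectation. Holding the model fixed over a range of reports now gives an explicit mechanism.

\begin{definition}[Ladder Mechanism]
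Fix $L>0$ and draw $\phi$ uniformly from $[0,1)$. The \emph{rungs} are the numbers $e^{L(k+\phi)}$ for $k\in\mathbb Z$. Let $R(t)$ be the largest rung not exceeding $W(Q(t))$, or $0$ if $W(Q(t))=0$. The release is
\[
x(t)=\min\{x\in\mathcal Q:W(x)\ge R(t)\}.
\]
Agent $j$ pays $V_j(x(t),t)-u_j(t)$, where
\[
u_j(t)=\max\Big\{o_j(r_0,t_{-j})+\sum_{k=0}^{m-1}\Delta_j\big(x(r_k,t_{-j});r_k,r_{k+1}\big)\Big\}.
\]
The maximum is over all chains $r_0\subsetneq\dots\subsetneq r_m=t_j$ in $T_j$ with $m\ge0$. If someone stays out, the participants receive their best pooled model for free.
\end{definition}

\begin{theorem}\label{thm:ladder}
For every value of $\phi$, the ladder mechanism is ex post incentive compatible and ex post individually rational. At every profile $t$, its expected welfare is at least $\frac{1-e^{-L}}{L}W(Q(t))$. For every prior,
\[
\rev\ge\frac AL\big(G(1-e^{-L})-2L-1-\ln G\big).
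\]
\end{theorem}

\begin{proof}
The chain with $m=0$ gives individual rationality. Extending an optimal chain for $r$ by one step to $r'$ gives incentive compatibility. The welfare bound follows from Lemma~\ref{lem:basic}(a) and $\E_\phi R(t)=\frac{1-e^{-L}}LW(Q(t))$.

We now bound the utilities. Both $R$ and $x$ are nondecreasing in the profile. Moreover,
\begin{equation}\label{eq:rung}
x(t')>x(t)\quad\Longrightarrow\quad R(t')>W(Q(t))\quad\Longrightarrow\quad x(t')>Q(t).
\end{equation}
Consider an optimal chain for $u_j(t)$. If $m=0$, then $u_j(t)=o_j(t)\le a_j(t)$. Otherwise, we merge consecutive steps with the same release, which does not change the sum. So we may assume that $x_k=x(r_k,t_{-j})$ is strictly increasing for $0\le k<m$.

\textbf{Case 1: $Q(t_j)\le Q(t_{-j})$.} For $k\ge1$, \eqref{eq:rung} gives $x_k>Q(r_0,t_{-j})\ge Q(t_j)$, so step $k$ contributes zero. The stronger bound of Lemma~\ref{lem:basic}(d) applies to step $0$. Hence $u_j(t)\le a_j(t)$.

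\textbf{Case 2: $Q(t_j)>Q(t_{-j})$.} At most one agent is in this case. Lemma~\ref{lem:basic} gives $u_j(t)\le\sum_{k=0}^ma_j(r_k,t_{-j})$, and each term is at most $a_j(t)$. For $k\le m-2$, \eqref{eq:rung} also gives
\[
a_j(r_k,t_{-j})\le W(Q(r_k,t_{-j}))<R(r_{k+1},t_{-j}).
\]
The numbers on the right are distinct rungs, none above $W(Q(t))$.

Write $\hat a=\sum_ja_j(t)$ and $\hat W=W(Q(t))\ge\hat a$. The two cases together yield
\[
\sum_ju_j(t)\le2\hat a+\sum_{\text{rungs }w\le\hat W}\min\{\hat a,w\}.
\]
The expectation of the last sum over $\phi$ is
\[
\frac1L\int_0^{\hat W}\min\{\hat a,w\}\frac{\dd w}w=\frac{\hat a}L\Big(1+\ln\frac{\hat W}{\hat a}\Big),
\]
which we read as $0$ if $\hat a=0$. By Jensen's inequality, $\E[\hat a\ln(\hat W/\hat a)]\le A\ln G$. So the total expected utility is at most $2A+A(1+\ln G)/L$. Subtracting this from the welfare bound proves the theorem.
\end{proof}

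\begin{corollary}
If $G\ge8$, the ladder mechanism with $L=\ln4$ has $\rev\ge0$ and $\wel\ge0.54\,\opt$. For all sufficiently large $G$, the choice $L=2\ln G/G$ gives $\rev\ge0$ and $\wel\ge(1-\ln G/G)\,\opt$.
\end{corollary}

\begin{proof}
The function $\frac34G-2\ln4-1-\ln G$ is positive at $G=8$ and increasing from there on. Also $3/(4\ln4)>0.54$. For the second choice, $G(1-e^{-L})=(2-o(1))\ln G$ and $(1-e^{-L})/L\ge1-L/2$.
\end{proof}

Under ex post incentives and budget balance in expectation, the critical growth factor therefore lies between $e$ and $8$. We leave its exact value open.

\end{document}
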